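# Acceptance-Consistent Risk Measures and Hulls

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a law-invariant risk measure $\rho$ is applied recursively to a bounded loss, the result depends on how information arrives. We study the infimum over all finite information flows, which is the greatest acceptance-consistent risk measure majorized by $\rho$. We compute it for optimized certainty equivalents whose loss function has a log-concave derivative, among them expected shortfall and monotone mean-variance: it is the explosion point of a scalar differential equation. We also find all law-invariant convex acceptance-consistent risk measures on $L^\infty$. They are the suprema of optimized certainty equivalents over translation-closed families of loss functions. The coherent ones are the expectiles, including the essential supremum. If a loss may be split among any number of units, each with its own information flow, then every law-invariant convex $\rho$ is reduced to an expectile.

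**Key words:** expected shortfall, expectiles, hulls, insurance regulation, optimized certainty equivalents, time consistency.

## 1 Introduction

Capital requirements are usually computed from the distribution of a loss. Accordingly, a *risk measure* will be a function $\rho:L^\infty\to\mathbb R$ with $\rho(0)=0$ which is

- *monotone*: $\rho(X)\le\rho(Y)$ for $X\le Y$,
- *cash-invariant*: $\rho(X+c)=\rho(X)+c$ for $c\in\mathbb R$, and
- *law-invariant*: $\rho(X)$ depends only on the law of $X$.

Random variables stand for losses. Convexity is assumed only where stated.

Consider an insurer whose loss $X$ is settled over $n$ years, while the regulator prescribes $\rho$ for one year. Backward recursion gives the value
$$\rho\big(\rho(\cdots\rho(X\mid\mathcal G_{n-1})\cdots\mid\mathcal G_1)\big),\tag{1}$$
where $\mathcal G_k$ is the information at date $k$ and $\rho(\cdot\mid\mathcal G_k)$ applies $\rho$ to the conditional law; see [3, 12]. The law of $X$ does not determine this value. By a theorem of Kupper and Schachermayer [16], the only convex exceptions are the entropic risk measures and their limits.

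Filipović and Kupper [10] argue that a prescribed risk function is in effect replaced by its greatest monotone minorant, because a company may pass gains to its holding company. They construct the monotone, cash-invariant and closed convex hulls of an arbitrary proper function. Their reasoning raises the same question about time. What is left of $\rho$ if the company can influence the order in which information appears?

The infimum $\rho_\infty$ of (1) over all $n$ and all information flows is again a hull. It is the greatest risk measure $\sigma\le\rho$ which is *acceptance-consistent*, that is, $\sigma(X)\le\sigma(\sigma(X\mid\mathcal G))$ for all finite $\mathcal G$. We prove three main results about it.

First, we compute $\rho_\infty$ for optimized certainty equivalents whose loss function has a log-concave derivative (Theorem 4.5). For expected shortfall with tail probability $\alpha$, it is the point beyond which the least solution of
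$$\tau'(x)=\alpha\,\frac{\tau(x)+F(x)}{y(\tau(x))-x},\qquad \tau(\operatorname{ess\,inf}X)=0,$$
cannot be continued with a positive denominator. Here $F$ is the distribution function of $X$, and $y(t)$ is its upper $(1-t)$-quantile. Explicit schedules with $n$ dates come within $O(\log n/n)$ of this value.

Second, we find the convex hull of $\rho_\infty$ for every $\rho\ge\mathbb E$, and with it all convex acceptance-consistent risk measures (Theorem 4.6). This solves the classification problem of [16] for convex risk measures when the equality defining time consistency is relaxed to the above inequality.

Third, let $\rho$ be convex and allow a group to split its loss among any number of units, each with its own information flow. The resulting capital is always an expectile, and two dates suffice (Theorem 4.8). Consequently the expectiles, including the essential supremum, are the only coherent acceptance-consistent risk measures. For a unit loss of probability $2.5\%$ and $\alpha=2.5\%$, expected shortfall asks for capital $1$. Timing reduces this to about $0.64$, and timing together with splitting to about $0.51$.

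Acceptance consistency and its relatives are discussed in [1, 20], and its failure for expected shortfall is well known [2]. Lacker [17] identified it, in the convex case, with superadditivity of the associated divergence, and examined shortfall risk measures and optimized certainty equivalents. Upper bounds for (1) are given in [21], and comparisons on a fixed tree in [14]. Splitting without timing is the subject of [19]. Expectiles have also been singled out by elicitability [22].

In decision theory the property is Dillenberger's preference for one-shot resolution of uncertainty [8]. For continuous, strictly monotone preferences, his work and that of Cerreia-Vioglio, Dillenberger and Ortoleva [6] yield a representation by a family of certainty equivalents. Our auxiliary Theorem 4.3 is a version of their result for hulls. Its proof and that of Theorem 4.6 use the value function method of gambling theory [9]. The schedules in Theorem 4.5 follow the pattern of Perkins' embedding [18], which Hobson and Klimmek [13] showed to be extremal for variance swaps. In our problem the value process is in general not a martingale, and its starting point is the unknown.

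Section 2 fixes the setting. Section 3 treats acceptance consistency, and Section 4 states the results on hulls. Section 5 contains examples, and Section 6 returns to regulation. The longer proofs are in the appendix.

## 2 Ingredients

We work with the following objects.

- A standard atomless probability space $(\Omega,\mathcal F,\mathbb P)$ and a risk measure $\rho$ on $L^\infty$. In the notation of [10], our sign convention is $\mathcal P=L^\infty_-$ and $\Pi=-1$. We write $\rho(\mu)=\rho(X)$ if $X$ has law $\mu$, and $\delta_x$ for the point mass at $x$. A random variable is *simple* if it takes finitely many values.

  *Facts:* Monotone cash-invariant functions are $1$-Lipschitz for the supremum norm. Inequalities between them therefore need only be checked on simple variables. If $\rho$ is convex, then
  $$\mathbb E[X]\le\rho(\mathbb E[X\mid\mathcal G])\le\rho(X)\tag{2}$$
  for every sub-$\sigma$-algebra $\mathcal G$; see [15] and Section 4.5 in [11].

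- A *loss function*, that is, a convex nondecreasing $\ell:\mathbb R\to\mathbb R$ with $\ell(0)=0$ and $\ell(x)\ge x$. Its right derivative is denoted by $\ell'$. The cash-invariant hull of $\mathbb E[\ell(\cdot)]$ is the *optimized certainty equivalent* [5, 10]
  $$O_\ell(X)=\inf_{m\in\mathbb R}\big(m+\mathbb E[\ell(X-m)]\big).$$

  *Facts:* $O_\ell$ is a convex risk measure. The function being minimized is nonincreasing for $m\le\operatorname{ess\,inf}X$ and nondecreasing for $m\ge\operatorname{ess\,sup}X$, so it has a minimizer in between. A point $m$ is a minimizer if and only if $\mathbb E[Z]=1$ for some $Z\in\partial\ell(X-m)$. This $Z$ can be taken to be a function of $X$. The choice $m=x$ gives
  $$O_\ell\big((1-p)\delta_x+p\delta_z\big)\le x+p\,\ell(z-x).\tag{3}$$

  *Example:* For $\alpha\in(0,1)$, the function $\ell(x)=x^+/\alpha$ gives expected shortfall $\mathrm{ES}_\alpha$.

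- The *expectiles* $e_\beta$, $\beta\in[1,\infty]$. For finite $\beta$, $e_\beta(X)$ is the solution $c$ of $\beta\,\mathbb E[(X-c)^+]=\mathbb E[(X-c)^-]$. We put $e_\infty=\operatorname{ess\,sup}$.

  *Facts:* Expectiles are coherent, that is, convex and positively homogeneous. For finite $\beta$ we have [4]
  $$e_\beta(X)=\max\{\mathbb E[ZX]\mid Z>0,\ \mathbb E[Z]=1,\ \operatorname{ess\,sup}Z\le\beta\operatorname{ess\,inf}Z\}.\tag{4}$$

## 3 Acceptance-Consistent Risk Measures

For a finite $\sigma$-algebra $\mathcal G$, let $\rho(X\mid\mathcal G)$ be the random variable which, on each non-null atom $A$, equals $\rho$ of the law of $X$ given $A$.

**Definition 3.1.** A risk measure $\sigma$ is *acceptance-consistent* if $\sigma(X)\le\sigma(\sigma(X\mid\mathcal G))$ for all $X\in L^\infty$ and all finite $\mathcal G$. Equivalently, for all finite mixtures of laws with bounded support,
$$\sigma\Big(\sum_ip_i\mu_i\Big)\le\sigma\Big(\sum_ip_i\delta_{\sigma(\mu_i)}\Big).\tag{5}$$

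A *translate* of a loss function $\ell$ is a function
$$\ell_{w,z}(x)=\frac{\ell(w+x)-\ell(w)}{z},\qquad w\in\mathbb R,\quad 0<z\in\partial\ell(w).$$
Translates are loss functions, $\ell=\ell_{0,1}$, and a translate of a translate is a translate. A family of loss functions is *translation-closed* if it contains all translates of its members.

**Lemma 3.2.** *If $\mathcal L$ is nonempty and translation-closed, then $\sigma=\sup_{\ell\in\mathcal L}O_\ell$ is a convex acceptance-consistent risk measure.*

*Proof.* Only acceptance consistency needs an argument. Let $\mathcal G$ have atoms $A_i$, write $\mathbb E_i=\mathbb E[\,\cdot\mid A_i]$, and let $Y=\sigma(X\mid\mathcal G)$ take the value $y_i$ on $A_i$. Fix $\ell\in\mathcal L$, a minimizer $m$ for $O_\ell(X)$, and $Z\in\partial\ell(X-m)$ with mean one. Put $z_i=\mathbb E_i[Z]$. We claim that
$$\ell(y_i-m')\ge\mathbb E_i[\ell(X-m)]+z_i(m-m')\qquad\forall m'\in\mathbb R.\tag{6}$$

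If $z_i=0$, then $\ell(X-m)=\min\ell$ on $A_i$, and (6) holds. Otherwise choose $w_i$ with $z_i\in\partial\ell(w_i)$, which is possible because the range of $\partial\ell$ is an interval. On $A_i$ the variable $Z/z_i$ has conditional mean one and lies in $\partial\ell_{w_i,z_i}(X-m-w_i)$. Hence $m+w_i$ is a minimizer for this translate under the conditional law, and
$$y_i\ge m+w_i+\frac{\mathbb E_i[\ell(X-m)]-\ell(w_i)}{z_i}.$$
Together with $\ell(y_i-m')\ge\ell(w_i)+z_i(y_i-m'-w_i)$ this gives (6).

Averaging (6) over $i$ yields $O_\ell(X)\le O_\ell(Y)\le\sigma(Y)$. $\square$

**Example 3.3.** Expectiles are acceptance-consistent. Indeed, the bound on $\operatorname{ess\,sup}Z/\operatorname{ess\,inf}Z$ in (4) is inherited by $\mathbb E[Z\mid\mathcal G]$ and by the restriction of $Z$ to an atom. The case $\beta=\infty$ is clear. This property is known in decision theory from the study of disappointment aversion; see [6, 8].

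### 3.1 Certainty Equivalents Majorized by a Risk Measure

**Definition 3.4.** A nondecreasing Lipschitz function $u:[a,b]\to\mathbb R$ is *$\rho$-admissible* if $\mathbb E[u(Y)]\le u(\rho(Y))$ whenever $a\le Y\le b$.

In other words, $\rho$ majorizes the certainty equivalent
$$C_u(Y)=\min\{c\in[a,b]\mid u(c)\ge\mathbb E[u(Y)]\}.$$
We do not require $u$ to be convex. For optimized certainty equivalents, admissibility is decided by rare events alone. The proof is in Section B.

**Lemma 3.5.** *Let $\ell$ be any loss function. A nondecreasing Lipschitz function $u$ on $[a,b]$ is $O_\ell$-admissible if and only if, for almost every $x\in[a,b]$,*
$$u(z)\le u(x)+u'(x)\,\ell(z-x)\qquad\forall z\in[a,b].\tag{7}$$

## 4 Acceptance-Consistent Hulls

Throughout this section $\rho$ is a risk measure.

**Definition 4.1.** A *schedule with $n$ dates* is a chain $\mathcal G_1\subset\dots\subset\mathcal G_{n-1}$ of finite $\sigma$-algebras. Let $\rho_n(X)$ be the infimum of (1) over these schedules, so that $\rho_1=\rho$. The *acceptance-consistent hull* of $\rho$ is $\rho_\infty=\inf_n\rho_n$.

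The next lemma, proved in Section C, explains the name.

**Lemma 4.2.** *The $\rho_n$ form a nonincreasing sequence of risk measures, and*
$$\rho_{n+k}\Big(\sum_ip_i\mu_i\Big)\le\rho_n\Big(\sum_ip_i\delta_{\rho_k(\mu_i)}\Big).\tag{8}$$
*Their limit $\rho_\infty$ is the greatest acceptance-consistent risk measure majorized by $\rho$. If $u$ is $\rho$-admissible on $[a,b]$ and $a\le X\le b$, then $C_u(X)\le\rho_\infty(X)$.*

Under a mild condition on $\rho$ these lower bounds are exhaustive, and no closure has to be taken. The proof is in Section D.

**Theorem 4.3.** *Suppose that $\rho((1-p)\delta_0+p\delta_d)\to0$ as $p\downarrow0$, for every $d>0$. Then, for all $X\in L^\infty$,*
$$\rho_\infty(X)=\sup\{C_u(X)\mid u\text{ is $\rho$-admissible on }[\operatorname{ess\,inf}X,\operatorname{ess\,sup}X]\}.$$

**Corollary 4.4.** *If the loss function $\ell$ is differentiable at $0$, then $O_\ell$ and the shortfall risk measure $S_\ell(X)=\inf\{m\mid\mathbb E[\ell(X-m)]\le0\}$ have the same hull.*

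*Proof.* We have $O_\ell\le S_\ell$ and $S_\ell((1-p)\delta_x+p\delta_z)=x+p\,\ell(z-x)+o(p)$. The expansion shows that every $S_\ell$-admissible function satisfies (7). By Lemma 3.5, both risk measures have the same admissible functions. Theorem 4.3 applies to both. $\square$

We now compute the hull. Let $X\in L^\infty$ have distribution function $F$, and put
$$y(t)=\max\{z\mid\mathbb P[X\ge z]\ge t\},\qquad 0<t\le1,$$
with $y(0)=\operatorname{ess\,sup}X$ and $y(t)=-\infty$ for $t\in(1,\infty]$. Define
$$K(x,t)=\begin{cases}\dfrac{t+F(x)}{\ell(y(t)-x)},&y(t)>x,\\[2mm]+\infty,&\text{else.}\end{cases}$$
This function is nondecreasing and left-continuous in $t$. By monotone convergence, Picard iteration from zero increases to a solution $\tau:\mathbb R\to[0,\infty]$ of
$$\tau(x)=\int_{-\infty}^xK(z,\tau(z))\,dz,\tag{9}$$
and $\tau$ lies below every nonnegative supersolution. Its *explosion point* is
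$$c(X)=\sup\{x\mid\tau(x)<\infty\}.$$
Our first main result is proved in Section E.

**Theorem 4.5.** *Let $\rho=O_\ell$, where $\ell'$ is log-concave (the value $0$ is allowed). Then*
$$\rho_\infty(X)=c(X)\qquad\forall X\in L^\infty.$$
*More precisely, with $d=\operatorname{ess\,sup}X-\operatorname{ess\,inf}X$ and any $N\in\mathbb N$,*
$$0\le\rho_{4N}(X)-c(X)\le d\,\ell'(d)\,\frac{5+\log N}{N}.\tag{10}$$

The hull of a convex risk measure need not be convex, as Section 5.2 shows. Following [10], we therefore also look for the greatest convex minorant. By (2), there can be one only if $\rho\ge\mathbb E$. The proof of our second main result is in Section F.

**Theorem 4.6.** *Suppose that $\rho\ge\mathbb E$. Let $\mathcal L(\rho)$ be the set of loss functions all of whose translates satisfy $O_{\ell_{w,z}}\le\rho$. Then*
$$\rho_{\rm cx}=\sup_{\ell\in\mathcal L(\rho)}O_\ell$$
*is the greatest convex risk measure majorized by $\rho_\infty$. It is acceptance-consistent, and hence also the greatest convex acceptance-consistent risk measure majorized by $\rho$.*

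Together with Lemma 3.2, this gives the classification.

**Corollary 4.7.** *A risk measure is convex and acceptance-consistent if and only if it equals $\sup_{\ell\in\mathcal L}O_\ell$ for a nonempty translation-closed family $\mathcal L$ of loss functions.*

Our third main result combines timing with infimal convolution. It is proved in Section G.

**Theorem 4.8.** *Let $\rho$ be convex and put*
$$\beta=\inf\Big\{\frac{\mathbb E[Y^-]}{\mathbb E[Y^+]}\ \Big|\ \rho(Y)\le0,\ \mathbb E[Y^+]>0\Big\}\in[1,\infty].$$
*Then, for $2\le n\le\infty$ and $X\in L^\infty$,*
$$\inf\Big\{\sum_{j=1}^m\rho_n(X_j)\ \Big|\ m\in\mathbb N,\ X_j\in L^\infty,\ \sum_{j=1}^mX_j=X\Big\}=e_\beta(X).\tag{11}$$

**Corollary 4.9.** *If $\rho$ is coherent, then $\rho_{\rm cx}=e_\beta$. In particular, the coherent acceptance-consistent risk measures are exactly the $e_\beta$ with $\beta\in[1,\infty]$.*

*Proof.* Since $\rho_\infty$ is positively homogeneous, so is its greatest convex minorant $\rho_{\rm cx}$. Hence $\rho_{\rm cx}$ is subadditive, and (11) gives $\rho_{\rm cx}\le e_\beta$. Conversely, $e_\beta$ is convex and $e_\beta\le\rho_\infty$ by (11). The last statement follows with Example 3.3. $\square$

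## 5 Examples

We write $B_p$ for a unit loss of probability $p\in(0,1)$. For $X=B_p$, equation (9) is linear up to the explosion point, where $\tau=p$. Thus $c=c(B_p)$ solves
$$\int_{1-c}^1\frac{dw}{\ell(w)}=-\log(1-p).\tag{12}$$

### 5.1 Value-at-Risk

Let $\rho(X)=\inf\{x\mid\mathbb P[X>x]\le\alpha\}$ with $\alpha\in(0,1)$. Then $\rho((1-p)\delta_x+p\delta_z)=x$ for $z>x$ and $p\le\alpha$. All admissible functions are therefore constant. Theorem 4.3 gives $\rho_\infty(X)=\operatorname{ess\,inf}X$.

### 5.2 Expected Shortfall

Let $\rho=\mathrm{ES}_\alpha$. The derivative $\ell'=\alpha^{-1}1_{[0,\infty)}$ is log-concave, so Theorem 4.5 applies.

In Theorem 4.8 we have $\beta=1/\alpha$. Indeed, the densities in (4) for $e_{1/\alpha}$ are bounded by $1/\alpha$, whence $e_{1/\alpha}\le\rho$ and $\beta\ge1/\alpha$. The variables $Y=B_p-p/\alpha$ with $p\downarrow0$ give the reverse inequality. Hence $e_{1/\alpha}$ is the greatest convex acceptance-consistent risk measure majorized by expected shortfall.

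For $X$ uniform on $[0,1]$, the function $R(x)=\tau(x)+x$ solves $R'=1+\alpha R/(1-R)$ until it reaches $1$. This and (12) give the following values.

| $X$ | $\rho(X)$ | $\rho_\infty(X)$ | $\rho_{\rm cx}(X)$ |
|---|---|---|---|
| $B_p$ | $\min(p/\alpha,1)$ | $1-(1-p)^{1/\alpha}$ | $\dfrac{p}{p+\alpha(1-p)}$ |
| uniform on $[0,1]$ | $1-\dfrac\alpha2$ | $\dfrac1{1-\alpha}+\dfrac{\alpha\log\alpha}{(1-\alpha)^2}$ | $\dfrac1{1+\sqrt\alpha}$ |

Now replace the unit loss in $B_p$ by the losses $1+\varepsilon$ and $1-\varepsilon$, each of probability $p/2$. For small $\varepsilon>0$, the inverse function $x(t)$ of $\tau$ solves
$$\alpha(1-p+t)\,x'(t)=y(t)-x(t),\qquad x(0)=0,$$
on $[0,p]$. The hull equals
$$x(p)=1-(1-p)^{1/\alpha}-\varepsilon\Big(1-2(1-p/2)^{1/\alpha}+(1-p)^{1/\alpha}\Big).$$
The bracket is positive by strict convexity of the power function. Thus a mean-preserving spread of the large losses lowers the hull. In view of (2), $\rho_\infty$ is not convex.

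### 5.3 Monotone Mean-Variance

For $\gamma>0$, the monotone hull of $\mathbb E[X]+\frac\gamma2\operatorname{Var}(X)$ is $O_\ell$ with $\ell'(x)=(1+\gamma x)^+$; see [7, 10]. This derivative is log-concave. The acceptance-consistent hull is therefore given by (9), with $\ell(w)=w+\gamma w^2/2$ for $w>0$. From (12),
$$\rho_\infty(B_p)=p+\frac{\gamma\,p(1-p)}{2+\gamma p}.$$

### 5.4 Semi-Moment and Entropic Risk Measures

After normalization, the cash-invariant hull of the semi-moment of order $r>1$ in Section 5.4 of [10] is $O_\ell$ with $\ell'(x)=((1+\gamma x)^+)^{r-1}$ for some $\gamma>0$. Theorem 4.5 applies. By Corollary 4.4, the same formula gives the hull of the corresponding shortfall risk measure.

For $\ell'(x)=e^{\gamma x}$ we obtain the entropic risk measure, for which all schedules give the same value. In this case $c(X)=\gamma^{-1}\log\mathbb E[e^{\gamma X}]$.

## 6 Economic Interpretation

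Suppose a regulator can verify the law of the ultimate loss, but not the way it emerges over time. Then $\rho_\infty(X)$ is the best lower bound for the recursive value that holds for every number of dates. A company with full control over the information flow can approach this bound. A company with partial control remains subject to it.

Under the assumptions of Theorem 4.5, the nearly optimal schedules built in Section E have a simple form. At each date the loss is either disclosed, up to rounding, or the company reports that it is still open. While it is open, the value slides from about $c(X)$ towards the best case. Outcomes below $c(X)$ are disclosed in decreasing order, as the value passes them. Outcomes above $c(X)$ are disclosed in increasing order, and in small portions. The most extreme outcomes are thus kept to the end. Section 5.2 shows that the resulting charge can reward additional tail risk, although the rule applied at each date is coherent.

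Theorem 4.8 concerns a group whose units are assessed on separate information. In its proof, a unit learns at the first date only whether its contract is affected. If all units must use one common flow and $\rho$ is coherent, then (1) is subadditive and splitting gains nothing. For coherent $\rho$, the difference $\rho_\infty-e_\beta$ therefore measures what the regulator gains by insisting on common information.

Finally, a regulator may prefer a rule that timing cannot lower. Corollary 4.7 lists all convex choices. If splitting must not lower it either, only the expectiles remain.

## A Some Facts on Log-Concave Derivatives

**Lemma A.1.** *Let $\ell$ be a loss function with log-concave $\ell'$. For $W>0$ put $\theta(W)=(\ell'(W)-1)/\ell(W)$. Then*
$$1+\theta(W)\ell(w)-\ell'(w)\ \begin{cases}\le0,&0<w\le W,\\ \ge0,&w<0\text{ or }w\ge W,\end{cases}\tag{13}$$
*and*
$$\ell(W+w)\le\ell(W)+\ell'(W)\,\ell(w)\qquad\forall w\in\mathbb R.\tag{14}$$

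*Proof.* Let $w_0=\inf\{\ell'>0\}\in[-\infty,0]$. On $(w_0,\infty)$ the function $\ell$ is strictly increasing and $\ell'$ is locally Lipschitz. There $\ell'=g\circ\ell$, and $g$ is concave because $g'(\ell(w))=(\log\ell')'(w)$ almost everywhere.

If $w_0<0$, then $g(0)=\ell'(0)=1$, so the line $t\mapsto1+\theta(W)t$ meets $g$ at $0$ and $\ell(W)$. This gives (13) for $w>w_0$. For $w\le w_0$, the left side of (13) is at least its right limit at $w_0$.

If $w_0=0$, then $g(0+)\ge1$, and concavity again gives (13) for $w>0$. For $w<0$ the left side equals $1$.

By log-concavity, $\ell'(W+r)\ell'(0)$ is at most $\ell'(W)\ell'(r)$ for $r>0$, and at least $\ell'(W)\ell'(r)$ for $r<0$. The factor $\ell'(0)$ can be dropped in both inequalities, because $\ell'(0)\ge1$, with equality unless $\ell'$ vanishes on $(-\infty,0)$. Integrating in $r$ from $0$ to $w$ gives (14). $\square$

## B Proof of Lemma 3.5

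We may assume $a<b$. If $u$ is admissible and $a<x<b$, then (3) gives, for small $p$,
$$(1-p)u(x)+p\,u(z)\le u\big(x+p\,\ell(z-x)\big).\tag{15}$$
Differentiating at $p=0$ yields (7) wherever $u'(x)$ exists.

Conversely, assume (7). We first prove (15) for all $x,z\in[a,b]$ and $p\in[0,1]$ such that $x+p\,\ell(z-x)\le b$. Note that $x+p\,\ell(z-x)\ge(1-p)x+pz\ge a$.

If $\ell(z-x)=0$, then $z\le x$ and (15) follows from monotonicity. The case $p=1$ follows from monotonicity too. Otherwise let $\xi$ solve $\dot\xi=\ell(z-\xi)$ with $\xi(0)=x$. It moves towards $z$ with nonzero speed and never reaches it. By (7), $\frac{d}{dt}u(\xi)\ge u(z)-u(\xi)$ almost everywhere, so
$$u(\xi(t))\ge e^{-t}u(x)+(1-e^{-t})u(z).$$
Every loss function satisfies $\ell'\ell\ge\ell$. Hence $\ddot\xi\le-\dot\xi$ almost everywhere, and
$$\xi(t)\le x+(1-e^{-t})\,\ell(z-x).$$
Taking $1-e^{-t}=p$ proves (15).

Now let $Y$ be simple with values in $[a,b]$, and let $m\in[a,b]$ be a minimizer for $O_\ell(Y)$. Since $u'$ is bounded, we can pass to a limit in (7) and find $s\ge0$ with
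$$u(z)\le u(m)+s\,\ell(z-m)\qquad\forall z\in[a,b].\tag{16}$$
Maximize $\int u\,d\nu$ over the laws $\nu$ on the support of $Y$ which satisfy $\int\ell(\cdot-m)\,d\nu=\mathbb E[\ell(Y-m)]$. This linear program has two equality constraints, so some maximizer $\nu$ has at most two atoms.

Suppose these atoms lie strictly on opposite sides of $m$. Then there is a measure $\nu_0\le\nu$ which contains one of the atoms entirely and satisfies $\int\ell(\cdot-m)\,d\nu_0=0$. Move its mass to $m$. This preserves the integral of $\ell(\cdot-m)$ and, by (16), does not decrease that of $u$.

We may therefore assume $\nu=(1-p)\delta_x+p\delta_z$, with $x$ between $m$ and $z$. The monotonicity properties recalled in Section 2 give
$$x+p\,\ell(z-x)\le m+\int\ell(\cdot-m)\,d\nu=O_\ell(Y).$$
By (15), $\mathbb E[u(Y)]\le\int u\,d\nu\le u(O_\ell(Y))$. Uniform approximation extends this to all $Y$ with values in $[a,b]$. $\square$

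## C Proof of Lemma 4.2

Each expression (1) is monotone and cash-invariant and vanishes at zero. The same is then true of $\rho_n$ and $\rho_\infty$. Inserting the trivial $\sigma$-algebra shows $\rho_{n+1}\le\rho_n$.

Let $X$ and $X'$ be simple with the same law. Since the space is atomless, any finite partition has a copy whose joint law with $X'$ equals its own joint law with $X$. Hence $\rho_n(X)=\rho_n(X')$. Rounding gives law invariance on $L^\infty$.

To prove (8), take a partition $(A_i)$ with $\mathbb P[A_i]=p_i$, and let $Y=\rho_k(\mu_i)$ on $A_i$. Run a nearly optimal schedule with $n$ dates for $Y$, and disclose $i$ at date $n$. On each resulting atom inside $A_i$, define a variable of conditional law $\mu_i$ together with a nearly optimal schedule with $k$ dates. The variable so obtained has law $\sum_ip_i\mu_i$, and the combined schedule proves (8).

Letting $k\to\infty$ and then $n\to\infty$ in (8) gives (5) for $\rho_\infty$. If $\sigma\le\rho$ is acceptance-consistent, backward induction shows that $\sigma(X)$ is at most (1). Thus $\sigma\le\rho_\infty$.

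Finally, if $u$ is admissible, backward induction shows that $\mathbb E[u(X)]$ is at most $u$ evaluated at (1). This gives $C_u(X)\le\rho_\infty(X)$. $\square$

## D Proof of Theorem 4.3

Write $\sigma=\rho_\infty$, $a=\operatorname{ess\,inf}X$ and $b=\operatorname{ess\,sup}X$. Constants are admissible, so we may assume $\sigma(X)>a$. Let $\varepsilon>0$ be so small that $c=\sigma(X)-4\varepsilon\ge a$. By Lemma 4.2, it suffices to find an admissible $u$ with $u(c)<\mathbb E[u(X)]$.

Let $X'=a+\varepsilon\lfloor(X-a)/\varepsilon\rfloor$ have law $\mu$ and finite support $S$. Then $a\in S$ and $\sigma(\mu)>c+2\varepsilon$. By (5), the laws $\nu$ on $S$ with $\sigma(\nu)\le c+2\varepsilon$ form a convex set. It contains $\delta_a$ but not $\mu$. Hence there is a nonconstant $\psi:S\to\mathbb R$ with $\int\psi\,d\nu\le\int\psi\,d\mu$ on this set. Define
$$v(x)=\sup\Big\{\int\psi\,d\nu\ \Big|\ \nu\text{ a law on }S,\ \sigma(\nu)\le x\Big\},\qquad x\ge a.$$
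This function is bounded and nondecreasing, and $v\ge\psi$ on $S$.

If $\sigma(\nu_i)\le x_i$, then (5) gives $\sigma(\sum_ip_i\nu_i)\le\rho(\sum_ip_i\delta_{x_i})$. Therefore
$$\mathbb E[v(Y)]\le v(\rho(Y))\qquad\text{for all simple }Y\ge a.\tag{17}$$
Since $\mu$ charges every point of $S$,
$$v(c+2\varepsilon)\le\int\psi\,d\mu<\max\psi\le v(b).$$
By assumption, $\rho((1-p)\delta_{c+\varepsilon}+p\delta_b)\le c+2\varepsilon$ for some $p\in(0,1)$. Then (17) gives $(1-p)v(c+\varepsilon)+p\,v(b)\le v(c+2\varepsilon)$. It follows that $v(c+\varepsilon)<v(c+2\varepsilon)$.

Put $u(x)=\varepsilon^{-1}\int_0^\varepsilon v(x+t)\,dt$. This function is nondecreasing and Lipschitz, and $u\ge v$. It is admissible by (17), cash invariance and uniform approximation. Moreover,
$$u(c)\le v(c+\varepsilon)<\int\psi\,d\mu\le\mathbb E[v(X')]\le\mathbb E[u(X)].\qquad\square$$

## E Proof of Theorem 4.5

Put $a=\operatorname{ess\,inf}X$ and $b=\operatorname{ess\,sup}X$. Then $\tau=0$ on $(-\infty,a]$ and $\tau=\infty$ on $(b,\infty)$, so $a\le c(X)\le b$. Increasing $X$ decreases $K$ and hence $\tau$. Thus $c(\cdot)$ is monotone, and it is clearly cash-invariant.

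In the first three steps $X$ is simple and nonconstant, and $c=c(X)$.

**Step 1: the solution of (9).** We first show $\tau(c)\ge\mathbb P[X>c]$. Otherwise $K$ is bounded on $[c,c+\varepsilon]\times[0,\tau(c)+\varepsilon]$ for some $\varepsilon>0$. Continue $\tau$ linearly for a short distance beyond $c$, with this bound as slope, and by $+\infty$ afterwards. The result is a supersolution that is finite beyond $c$, which is impossible. In particular, $c>a$.

For $x\in[a,c)$ put $j(x)=y(\tau(x))$. This is a nonincreasing step function. We have $j(x)>x$, since otherwise $\tau$ would be infinite to the right of $x$. If $j(c-)=c$, then $\tau'(x)\ge F(a)/\ell(c-x)$ near $c$. This is not integrable, whereas $\tau\le1$ on $[a,c)$.

Hence $j(c-)>c$, which gives $\tau(c)\le\mathbb P[X>c]$. We conclude that
$$\tau(c)+F(c)=1,\qquad \tau'(x)\,\ell(j(x)-x)=\tau(x)+F(x)\quad\text{a.e. on }[a,c].\tag{18}$$
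The substitution $t=\tau(x)$ shows that the law of $X$ restricted to $(c,b]$ is the image under $j$ of the measure $\tau'(x)\,dx$ on $[a,c)$.

**Step 2: the lower bound.** With $\theta$ from Lemma A.1, define for $x\in[a,c]$ and $z\in[a,b]$
$$s(x)=\exp\int_a^x\theta(j(r)-r)\,dr,\qquad G_x(z)=\int_a^xs(r)\,dr+s(x)\,\ell(z-x),$$
and
$$u(z)=\min_{x\in[a,c]}G_x(z).$$
Since $j(r)-r$ is bounded away from zero, $s$ is positive and Lipschitz. So $u$ is nondecreasing and Lipschitz. For almost every $x$,
$$\frac{\partial}{\partial x}G_x(z)=s(x)\Big(1+\theta(j(x)-x)\,\ell(z-x)-\ell'(z-x)\Big).$$
By (13), this derivative is nonpositive if $x<z\le j(x)$. It is nonnegative if $z<x$ or $z\ge j(x)$.

For $z\le c$, the minimum over $x$ is therefore attained at $x=z$. For $z=j(x_0)$ it is attained at $x_0$, because $j$ is nonincreasing. Thus, for $x\in(a,c)$,
$$u(x)=G_x(x),\qquad u'(x)=s(x),\qquad u(j(x))=u(x)+u'(x)\,\ell(j(x)-x).\tag{19}$$

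We check (7). For $x\in(a,c)$ it is the inequality $u\le G_x$. Now let $u$ be differentiable at $x'\in(c,b)$. Choose $x\le c$ with $u(x')=G_x(x')$, and put $W=x'-x>0$. As $G_x$ touches $u$ from above, $u'(x')=s(x)\ell'(W)$. By (14),
$$u(z)\le G_x(z)\le G_x(x')+s(x)\ell'(W)\,\ell(z-x')=u(x')+u'(x')\,\ell(z-x').$$
So $u$ is admissible by Lemma 3.5.

Using (18), (19) and integration by parts, we obtain
$$\begin{aligned}\mathbb E[u(X)]&=\int_{[a,c]}u\,dF+\int_a^cu(j(x))\,\tau'(x)\,dx\\&=\int_{[a,c]}u\,d(F+\tau)+\int_a^c(F+\tau)\,u'\,dx=u(c).\end{aligned}$$
Since $u$ is strictly increasing on $[a,c]$, this means $C_u(X)=c$. Lemma 4.2 gives $\rho_\infty(X)\ge c$.

**Step 3: the schedule.** Assume in addition that $X$ takes values in the grid $\{a,a+h,\dots,a+Nh\}$, and put $L=\ell'(Nh)\ge1$. Subdivide $[a,c]$ at the grid points and at the jumps of $j$. This gives $a=x_0<\dots<x_M=c$ with $M\le2N-1$ and $h_k=x_k-x_{k-1}\le h$. On $(x_{k-1},x_k)$ the function $F$ is constant, and $j$ has a constant value $y_k>c$.

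Let $\mu_k$ be the law proportional to
$$1_{[a,x_k]}\,dF+\sum_{i=1}^k\big(\tau(x_i)-\tau(x_{i-1})\big)\delta_{y_i}.$$
Then $\mu_0=\delta_a$, and $\mu_M$ is the law of $X$. Moreover, $\mu_k$ is a mixture of $\delta_{x_k}$ and $(1-p_k)\mu_{k-1}+p_k\delta_{y_k}$, where by (18)
$$p_k=\frac{\tau(x_k)-\tau(x_{k-1})}{F(x_{k-1})+\tau(x_k)}\le\int_{x_{k-1}}^{x_k}\frac{dx}{\ell(y_k-x)}.\tag{20}$$

Suppose that $\rho_{2k-1}(\mu_{k-1})\le x_{k-1}+e$ for some $e\ge0$. By (8) and (3),
$$\rho_{2k}\big((1-p_k)\mu_{k-1}+p_k\delta_{y_k}\big)\le x_{k-1}+e+p_k\,\ell(y_k-x_{k-1}).$$
By (8) again, $\rho_{2k+1}(\mu_k)$ is at most the larger of this bound and $x_k$. Induction yields
$$\rho_{2M+1}(X)\le c+\sum_{k=1}^M\varepsilon_k,\qquad\varepsilon_k=\big(p_k\,\ell(y_k-x_{k-1})-h_k\big)^+.$$

We estimate $\varepsilon_k$ in two ways. From (20) and $\ell(w)\ge w$,
$$\varepsilon_k\le\int_{x_{k-1}}^{x_k}\frac{\ell(y_k-x_{k-1})-\ell(y_k-x)}{\ell(y_k-x)}\,dx\le Lh\int_{x_{k-1}}^{x_k}\frac{dx}{c-x}.$$
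So the indices with $x_k\le c-h$ contribute at most $Lh\log N$.

Next, $p_k(y_k-x_{k-1})\le2h_k$. This follows from (20) if $y_k-x_{k-1}\ge2h_k$, and from $p_k\le1$ otherwise. Hence $\varepsilon_k\le2Lh_k$. The remaining intervals lie in $[c-2h,c]$ and contribute at most $4Lh$. Altogether,
$$\rho_{4N}(X)\le c+Lh\,(4+\log N).$$

**Step 4: general $X$.** Constants are trivial. Otherwise let $h=d/N$ and $X'=a+h\lfloor(X-a)/h\rfloor$, so that $X'\le X\le X'+h$. Step 2 gives $\rho_\infty(X)\ge c(X')\ge c(X)-h$ for every $N$. Hence $\rho_\infty(X)\ge c(X)$. Step 3 gives
$$\rho_{4N}(X)\le h+\rho_{4N}(X')\le c(X)+h\,\ell'(d)\,(5+\log N).$$
This proves (10) and the theorem. $\square$

## F Proof of Theorem 4.6

The family $\mathcal L(\rho)$ is translation-closed and contains the identity. By Lemma 3.2, $\rho_{\rm cx}$ is a convex acceptance-consistent risk measure. It is majorized by $\rho$, and hence by $\sigma=\rho_\infty$. In particular $\sigma\ge\mathbb E$.

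Let $\eta\le\sigma$ be a convex risk measure, and let $X$ be simple. It remains to find $\ell\in\mathcal L(\rho)$ with $O_\ell(X)\ge\eta(X)$.

**Step 1: the support function of the acceptance set.** For simple $Z\ge0$ put
$$H(Z)=\sup\{\mathbb E[ZY]\mid\sigma(Y)\le0\}\in[0,\infty].$$
This depends only on the law of $Z$ and vanishes on constants. Simple $Y$ suffice in the supremum. We claim that, for finitely supported laws $\nu_i$ on $[0,\infty)$ with means $z_i$,
$$H\Big(\sum_ip_i\nu_i\Big)\ge H\Big(\sum_ip_i\delta_{z_i}\Big)+\sum_ip_iH(\nu_i).\tag{21}$$
For convex $\sigma$, this is the superadditivity found in [17].

Take a partition $(A_i)$ with $\mathbb P[A_i]=p_i$ and a simple $Y_0$ with $\sigma(Y_0)\le0$. Take also pairs $(Z_i,Y_i)$ such that $Z_i$ has law $\nu_i$ and $\sigma(Y_i)\le0$. Let $\mathcal G$ be generated by $Y_0$ and the $A_i$. Construct $(Z,Y)$ so that its conditional law on every atom of $\mathcal G$ inside $A_i$ is the law of $(Z_i,Y_i)$. Acceptance consistency gives $\sigma(Y_0+Y)\le\sigma(Y_0)\le0$, and
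$$\mathbb E[Z(Y_0+Y)]=\mathbb E\Big[Y_0\sum_iz_i1_{A_i}\Big]+\sum_ip_i\,\mathbb E[Z_iY_i].$$
Taking suprema proves (21). In particular, $H$ is concave under mixtures.

**Step 2: construction of $\ell$.** The restriction of $\eta$ to the finite-dimensional space of functions of $X$ has a subgradient $Z$ at $X$. By monotonicity and cash invariance, $Z\ge0$ and $\mathbb E[Z]=1$. By (2), for all $Y\in L^\infty$,
$$\sigma(Y)\ge\eta(Y)\ge\eta(\mathbb E[Y\mid X])\ge\eta(X)+\mathbb E[Z(Y-X)].$$
Therefore
$$H(Z)\le\mathbb E[ZX]-\eta(X)<\infty.\tag{22}$$

Let $\nu$ be the law of $Z$, let $S$ be its support, and put $J=[\min S,\max S]$. Every law on $S$ occurs with positive weight in some mixture equal to $\nu$. By (21), $H$ is thus finite on the simplex of laws on $S$. As $\nu$ lies in the relative interior of this simplex, concavity provides $\psi:S\to\mathbb R$ with $\int\psi\,d\nu'\ge H(\nu')$ for all laws $\nu'$ on $S$, and with equality for $\nu'=\nu$. Define
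$$\varphi(z)=\inf\Big\{\int\psi\,d\nu'-H(\nu')\ \Big|\ \nu'\text{ a law on }S\text{ with mean }z\Big\},\qquad z\in J.$$
Then $0\le\varphi\le\max\psi$ and $\varphi(1)=0$. Moreover, $\varphi\le\psi$ on $S$.

Let $Z'$ have the finitely supported law $\sum_ip_i\delta_{z_i}$ on $J$. For laws $\nu_i$ on $S$ with means $z_i$, inequality (21) gives
$$\sum_ip_i\Big(\int\psi\,d\nu_i-H(\nu_i)\Big)\ge\varphi(\mathbb E[Z'])+H(Z').$$
Taking infima over the $\nu_i$, we find for every $Y\in L^\infty$
$$\mathbb E[\varphi(Z')]-\varphi(\mathbb E[Z'])\ge H(Z')\ge\mathbb E[Z'Y]-\mathbb E[Z']\,\sigma(Y).\tag{23}$$
The choice $Y=0$ shows that $\varphi$ is convex.

The conjugate $\ell(x)=\sup_{z\in J}(zx-\varphi(z))$ is a loss function. Its own conjugate $\ell^*$ has domain $J$, is continuous on $J$, and equals $\varphi$ in the interior of $J$. By (22),
$$O_\ell(X)\ge\mathbb E[ZX]-\mathbb E[\varphi(Z)]\ge\mathbb E[ZX]-\mathbb E[\psi(Z)]=\mathbb E[ZX]-H(Z)\ge\eta(X).$$

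**Step 3: $\ell$ belongs to $\mathcal L(\rho)$.** Fix a translate $\ell_{w,z}$, a simple $Y$, and a minimizer $m$ for $O_{\ell_{w,z}}(Y)$. There is a simple $Z'\in\partial\ell(w+Y-m)\subset J$ with mean $z$. Fenchel's equality, applied at $w+Y-m$ and at $w$, gives
$$z\,O_{\ell_{w,z}}(Y)=\mathbb E[Z'Y]-\mathbb E[\ell^*(Z')]+\ell^*(z).$$
If $z$ is an endpoint of $J$, then $Z'=z$, and the right side equals $z\,\mathbb E[Y]\le z\,\sigma(Y)$. Otherwise apply (23) to $(1-t)Z'+tz$, which takes values in the interior of $J$, and let $t\downarrow0$. The right side is again at most $z\,\sigma(Y)$. Hence $O_{\ell_{w,z}}\le\sigma\le\rho$. $\square$

## G Proof of Theorem 4.8

Denote the left side of (11) by $\Gamma(X)$. By the definition of $\beta$, $\rho(Y)\le0$ implies $e_\beta(Y)\le0$. Hence $e_\beta\le\rho$. Since $e_\beta$ is acceptance-consistent and subadditive, $e_\beta\le\Gamma$. This settles the case $\beta=\infty$, because $\Gamma\le\rho\le e_\infty$.

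Let $\beta<r<\infty$. The function $\Gamma$ is monotone, cash-invariant and subadditive, and $e_r\to e_\beta$ as $r\downarrow\beta$. It therefore suffices to prove $\Gamma(X)\le0$ for simple $X$ with $0<r\,\mathbb E[X^+]\le\mathbb E[X^-]$.

Choose $Y$ with $\rho(Y)\le0$ and $\mathbb E[Y^-]<r\,\mathbb E[Y^+]$. By (2), we may replace $Y$ by its conditional expectation given $1_{\{Y>0\}}$. It then takes a value $g>0$ with probability $p\in(0,1)$, and a value $-g'<0$ otherwise. These numbers satisfy $(1-p)g'<rpg$.

Let $A$ and $B$ be disjoint events of positive probability. Split $A$ into $k$ equally likely parts $A_i$, and $B$ into $l$ equally likely parts $B_j$. Choose $k$ and $l$ so that $p'=\mathbb P[A_i\mid A_i\cup B_j]$ satisfies $p'\le p$ and $(1-p')g'\le rp'g$. Put
$$Y_{ij}=g1_{A_i}-g'1_{B_j}.$$
Disclose at the first date whether $A_i\cup B_j$ occurs. If it does, the conditional law of $Y_{ij}$ is stochastically smaller than the law of $Y$. If it does not, $Y_{ij}=0$. By monotonicity and convexity, $\rho_2(tY_{ij})\le0$ for $t\in[0,1]$.

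By subadditivity, $\Gamma\le0$ on all nonnegative multiples of $\sum_{i,j}Y_{ij}=lg1_A-kg'1_B$. As $kg'\,\mathbb P[B]\le r\,lg\,\mathbb P[A]$, monotonicity shows that $\Gamma\le0$ on all nonnegative multiples of
$$V_{A,B}=\frac{1_A}{\mathbb P[A]}-r\,\frac{1_B}{\mathbb P[B]}.$$

Finally, let $A$ run over the level sets on which $X>0$, and $B$ over those on which $X<0$. Then
$$\sum_{A,B}\frac{\mathbb E[X^+1_A]\,\mathbb E[X^-1_B]}{\mathbb E[X^-]}\,V_{A,B}=X^+-\frac{r\,\mathbb E[X^+]}{\mathbb E[X^-]}\,X^-\ge X.$$
Hence $\Gamma(X)\le0$. $\square$
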